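\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cN}{\mathcal N}

\begin{document}

\title{\Large Sharp mesh independent convergence rates of edge based additive Schwarz methods for finite volume elements with square integrable loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The edge based additive Schwarz preconditioners of Marcinkowski, Rahman, Loneland and Valdman are studied for square integrable loads, on sufficiently fine quasi-uniform meshes in the plane. It is shown that GMRES, started from zero, converges at a rate which does not involve $\log(H/h)$. After $m$ steps the energy norm of the preconditioned residual is $O(m^{-3/2})$ for arbitrary jumps across subdomains, and $O(m^{-7/2})$ for quasi-monotone jumps, relative to the initial residual plus an oscillation of the load. Matching lower bounds, valid for $m\le c\log(H/h)$ on a fixed coarse mesh, show that neither exponent can be improved. The rate $m^{-7/2}$ is attained for every fixed coefficient and generic load if there is a crosspoint, and the rate $m^{-3/2}$ is attained on a checkerboard with large jumps.
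\end{abstract}

\section{Introduction}

The finite volume element (FVE) discretization of a symmetric elliptic problem leads in general to a nonsymmetric system. Marcinkowski, Rahman, Loneland and Valdman \cite{MRLV} introduced two edge based additive Schwarz methods (ASM) for this system. With $H$ and $h$ the coarse and the fine mesh size, and $L=1+\log(H/h)$, their estimates imply that GMRES reduces the preconditioned residual by a factor $\varepsilon$ in $O(L^4\log(1/\varepsilon))$ steps. Their load is in $L^2$, and their experiments, with $f=1$, show iteration counts which grow slowly with $H/h$.

In this paper, we determine how far the dependence on the mesh can be reduced for such loads. It can be removed, at the price of an algebraic rate, and we find that rate exactly. For a load which is constant in each subdomain, and a zero initial guess, $O(\varepsilon^{-2/3})$ steps suffice, uniformly in $h$, $H$ and the jumps. For quasi-monotone jumps, $O(\varepsilon^{-2/7})$ steps suffice. Two lower bounds show that these exponents are optimal. One of them covers the smooth test problems of \cite{MRLV}, for all sufficiently small $H$. For these problems the number of steps stays bounded as $h\to0$, and it is of exact order $\varepsilon^{-2/7}$ in that limit. The other is a checkerboard problem. There the residual decays independently of the mesh, while the relative energy error stays above a constant for $c\log(H/h)$ steps.

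Edge based substructuring goes back to Bramble, Pasciak and Schatz \cite{BPS}, cf.\ \cite{TW}, and cf.\ \cite{LMR} for Crouzeix--Raviart finite volume elements. In the symmetric case the condition number is $O(L^2)$, which gives $O(L\log(1/\varepsilon))$ conjugate gradient steps. Brenner and Sung \cite{BSu} proved that the condition number estimate of \cite{BPS} is sharp, so a mesh independent rate cannot come from the extreme eigenvalues. Algebraic rates under abstract smoothness conditions are classical for ill-posed problems \cite{EHN}, and Griebel and Oswald \cite{GO} obtained such rates for greedy and randomized Schwarz iterations without assuming a stable splitting. Singularities which an iteration creates at a crosspoint were analyzed by Chaudet-Dumas and Gander \cite{CG} for the Neumann--Neumann method. We know of no earlier mesh independent rate, or matching lower bound, for the present preconditioners with crosspoints, even in the symmetric case.

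The upper bounds rest on a multiplicative inequality which replaces the discrete Sobolev inequality and has no logarithm in it. The lower bounds rest on a linear functional of the iterates which is almost conserved for the first $c\log(H/h)$ steps.

Sections~\ref{s:diff} and \ref{s:disc} describe the differential and the discrete problem. Section~\ref{s:asm} recalls the preconditioners and states the three main theorems. The analysis consists of an abstract framework, in Section~\ref{s:abs}, and the estimates which it requires, in Section~\ref{s:tools}. The examples are treated in Section~\ref{s:ex}.

We write $x\lesssim y$ for $x\le Cy$, and $x\simeq y$ for $x\lesssim y\lesssim x$. Unless stated otherwise, constants depend only on the domain, the regularity of the meshes and $C_\Omega$ in (\ref{e:A}). The $L^2(\Omega)$ norm is $\|\cdot\|$, and $\eta=h/H$.

\section{The differential problem}\label{s:diff}

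Let $\Omega\subset\mathbb R^2$ be a polygonal Lipschitz domain and $f\in L^2(\Omega)$. The solution $U\in H^1_0(\Omega)$ is defined by
\[
a(U,v):=\int_\Omega A\nabla U\cdot\nabla v\,dx=(f,v)\qquad\forall v\in H^1_0(\Omega).
\]
The subdomains $\Omega_k$ are triangles or parallelograms. They form a conforming, shape regular and quasi-uniform coarse mesh with largest diameter $H$. A \emph{vertex} is a vertex of this mesh, and a \emph{crosspoint} is a vertex inside $\Omega$. The matrix $A$ is symmetric, and there are numbers $\lambda_k>0$ with
\begin{equation}\label{e:A}
\xi^TA\xi\ge\lambda_k|\xi|^2\ \mbox{ in }\Omega_k,\qquad \|A\|_{W^{1,\infty}(\Omega_k)}\le C_\Omega\lambda_k .
\end{equation}
We put $\rho=\lambda_k$ in $\Omega_k$. An \emph{edge} $e$ is a common side of two subdomains $\Omega_k,\Omega_l$. We write $\Omega_e=\Omega_k\cup e\cup\Omega_l$ and $\lambda_e=\lambda_k+\lambda_l$.

Following \cite{DSW}, we call the coefficient \emph{quasi-monotone}, with constant $C_Q$, if the following holds at every vertex $z$. Each subdomain $\Omega_k$ at $z$ starts a chain of subdomains at $z$, consecutive ones sharing an edge, in which $\rho\ge\lambda_k/C_Q$. If $z$ is a crosspoint, all these chains end in the same subdomain. If $z\in\partial\Omega$, each ends in a subdomain having a side through $z$ on $\partial\Omega$. Every coefficient has this property with $C_Q=\max\rho/\min\rho$.

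With $\bar f_k$ the mean of $f$ over $\Omega_k$, the oscillation of the load is
\[
\osc(f)^2=\sum_kH^2\lambda_k^{-1}\|f-\bar f_k\|_{L^2(\Omega_k)}^2 .
\]

\section{The discrete problem}\label{s:disc}

The fine mesh is a shape regular, quasi-uniform triangulation with largest diameter $h$ which refines the coarse mesh. Let $V_h\subset H^1_0(\Omega)$ be its space of continuous piecewise linear functions, and $I_h$ the nodal interpolant. Let $\omega_x$ be the barycentric (Donald) control volume of the node $x$, and let $I_h^*v=v(x)$ on $\omega_x$. The FVE solution $u_h\in V_h$ satisfies
\[
a_h(u_h,v):=-\sum_xv(x)\int_{\partial\omega_x}A\nabla u_h\cdot\mathbf n\,ds=(f,I_h^*v)\qquad\forall v\in V_h .
\]
Throughout, $u\in V_h$ denotes the Galerkin solution, so that $a(u,v)=(f,v)$ for $v\in V_h$.

The contributions of a triangle to $a_h$ and to $a$ coincide if $A$ is constant on it, cf.\ \cite{BR}. Freezing $A$ on each triangle and using (\ref{e:A}) therefore gives
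\begin{equation}\label{e:E}
|a_h(v,w)-a(v,w)|\lesssim h\|v\|_a\|w\|_a\qquad\forall v,w\in V_h ,
\end{equation}
where $\|v\|_a^2=a(v,v)$. In \cite{MRLV} the Lipschitz bound has no factor $\lambda_k$, but it is used only through (\ref{e:E}), so the results of that paper hold under (\ref{e:A}).

\section{The edge based ASM method}\label{s:asm}

Let $V_k=V_h\cap H^1_0(\Omega_k)$. A function is discrete harmonic if it is $a$-orthogonal to every $V_k$, $k\ge1$. The coarse space $V_0$ consists of the discrete harmonic functions which are linear on each edge. The space $V_e$ consists of the discrete harmonic functions which vanish on all edges other than $e$. Every $v\in V_h$ has a unique decomposition
\[
v=v_0+\sum_kv_k+\sum_ev_e,\qquad v_i\in V_i,
\]
where $v_0=I_Hv$ takes the values of $v$ at the vertices. The index $i$ runs over all these subspaces.

\subsection{The preconditioners}

The operators $T_i,S_i,P_i:V_h\to V_i$ are given by
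\[
a(T_iv,w)=a_h(v,w),\qquad a_h(S_iv,w)=a_h(v,w),\qquad a(P_iv,w)=a(v,w)
\]
for all $w\in V_i$. The symmetric and the nonsymmetric preconditioner of \cite{MRLV} lead to $T=\sum_iT_i$ and $S=\sum_iS_i$. From now on $M$ is either of the two, and $g=Mu_h$. GMRES in the inner product $a$, started from zero, has residuals $r_m$ with $r_0=g$ and
\[
\|r_m\|_a=\min_{v\in\mathcal K_m}\|g-Mv\|_a,\qquad \mathcal K_m=\operatorname{span}\{g,Mg,\dots,M^{m-1}g\}.
\]

We compare $M$ with $P=\sum_iP_i$. The inner product $b(v,w)=\sum_ia(v_i,w_i)$ satisfies
\begin{equation}\label{e:ab}
b(Pv,w)=a(v,w),\qquad \|v\|_a^2\le5\|v\|_b^2,\qquad\|v\|_b\lesssim L\|v\|_a .
\end{equation}
The identity holds because $(Pv)_i=P_iv$. The first inequality is equivalent to $a(Pv,v)\le5a(v,v)$. This holds because a subdomain has at most four edges and the $V_k$ are orthogonal to all other subspaces. The second inequality is \cite[Proposition~6.3]{MRLV}. We also use \cite[Theorems 4.1, 4.2 and 5.1]{MRLV}: there are $h_1,c>0$ such that
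\begin{equation}\label{e:old}
\|r_m\|_a\le(1-cL^{-4})^{m/2}\|r_0\|_a\qquad\mbox{if }h\le h_1 .
\end{equation}

\subsection{Main results}

\begin{theorem}\label{t:up}
There is an $h_1>0$ such that, for $h\le h_1$, $f\in L^2(\Omega)$ and $m\ge1$,
\[
\|r_m\|_a\lesssim m^{-3/2}\big(\|r_0\|_a+\osc(f)\big).
\]
If the coefficient is quasi-monotone, then, with a constant depending also on $C_Q$,
\[
\|r_m\|_a\lesssim m^{-7/2}\big(\|r_0\|_a+\osc(f)\big).
\]
\end{theorem}

The next theorem shows that no smoothness of the coefficient or the load improves the exponent $7/2$.

\begin{theorem}\label{t:low}
Fix $A$ and a coarse mesh with at least one crosspoint. There is a proper closed subspace $F\subset L^2(\Omega)$ with the following property. For each $f\notin F$ there is a $c>0$ such that, for $1\le m\le c\log(H/h)$,
\[
\|r_m\|_a\simeq m^{-7/2}\|r_0\|_a,\qquad \min_{v\in\mathcal K_m}\|u_h-v\|_a\simeq m^{-3/2}\|u_h\|_a .
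\]
The constants depend on $A$, $f$ and the coarse mesh, but not on $h$ or $m$.

Suppose that $\Omega$ is the unit square, divided into equal squares, that $A=\alpha I$, and that $\alpha$ and $f$ are smooth and positive on $\overline\Omega$. Then $f\notin F$ for all sufficiently small $H$.
\end{theorem}

The last statement includes $f=1$ with $\alpha=2+\sin(\pi x)\sin(\pi y)$ or $\alpha=2+\sin(10\pi x)\sin(10\pi y)$, the data of Tables 1--3 in \cite{MRLV}. If the rate is to be uniform in the jumps, the exponent $3/2$ is the best possible.

\begin{theorem}\label{t:check}
Fix a checkerboard partition of the unit square into at least $4\times4$ equal squares. Let $\rho=1$ on the black squares and $\rho=1/K$ on the white ones, where $K\ge H/h$. Let $A=\rho I$ and $f=\rho$. Then, for $1\le m\le c\log(H/h)$,
\[
\|r_m\|_a\simeq m^{-3/2}\|r_0\|_a,\qquad\min_{v\in\mathcal K_m}\|u_h-v\|_a\gtrsim\|u_h\|_a .
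\]
The constants depend on the partition, but not on $h$, $K$ or $m$.
\end{theorem}

Theorem~\ref{t:up} is proved in Section~\ref{s:tools} using Theorem~\ref{t:absup}. The other two are proved in Section~\ref{s:ex} using Theorem~\ref{t:abslow}.

\begin{remark}
The theorems concern the norm which GMRES minimizes and which (\ref{e:old}) estimates. The experiments in \cite{MRLV} are stopped by a Euclidean test, about which we make no claim. For moderate $H/h$ and a small tolerance, a geometric bound can be smaller than the algebraic one.
\end{remark}

\section{The abstract framework}\label{s:abs}

Let $V$ be a finite dimensional space with inner products $a$ and $b$ such that $\|v\|_a^2\le5\|v\|_b^2$. Define $P$ by $b(Pv,w)=a(v,w)$. It is self-adjoint in both inner products, and its spectrum lies in $(0,5]$.

\subsection{Upper bounds}

For $y\in V$, let
\[
[y]=\sup_{\psi\ne0}\frac{|b(y,\psi)|}{\|\psi\|_a^{1/2}\|\psi\|_b^{1/2}} .
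\]
A bound on $[y]$ plays the role of a source condition, and the following argument is the usual one for semi-iterative methods, cf.\ \cite{EHN}.

\begin{theorem}\label{t:absup}
For $m\ge1$ there is a polynomial $p_m$ of degree at most $m$, with $p_m(0)=1$ and $|p_m|\le1$ on $[0,5]$, such that
\[
\|p_m(P)y\|_a\lesssim m^{-3/2}[y],\qquad\|p_m(P)Py\|_a\lesssim m^{-7/2}[y]\qquad\forall y\in V.
\]
If $\|M-P\|_a\le1/(2m^2)$, then $\|p_m(M)-p_m(P)\|_a\lesssim m^4\|M-P\|_a$.
\end{theorem}

\begin{proof}
Let $\psi$ be the spectral component of $y$ belonging to the eigenvalues in $(0,t]$. Then $\|\psi\|_a\le t^{1/2}\|\psi\|_b$, and so
$\|\psi\|_b^2=b(y,\psi)\le t^{1/4}[y]\|\psi\|_b$. Hence $\|\psi\|_a\le t^{3/4}[y]$.

With $n=\lfloor m/2\rfloor+1$, take the Jackson polynomial
\[
p_m(5\sin^2\phi)=\Big(\frac{\sin n\phi}{n\sin\phi}\Big)^4 .
\]
Its degree is $2(n-1)$, and $|p_m(t)|\le\min\{1,C(m^2t)^{-2}\}$ on $[0,5]$. Cut the spectrum at the points $4^jm^{-2}$, $j\ge0$. For $s=0,1$ we get
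\[
\|p_m(P)P^sy\|_a\lesssim\sum_{j\ge0}4^{-2j}(4^jm^{-2})^{s+3/4}[y]\lesssim m^{-2s-3/2}[y].
\]

Consider the contour at distance $m^{-2}$ from $[0,5]$. It lies inside a Bernstein ellipse of parameter $1+O(1/m)$, so $|p_m|\lesssim1$ on it. There the resolvents of $P$ and $M$ have norms at most $m^2$ and $2m^2$. The Cauchy formula and the resolvent identity give the last assertion.
\end{proof}

\subsection{Lower bounds}

Suppose that we are given a third norm $\|\cdot\|_+$, numbers $\gamma>0$ and $C_0\ge1$, an integer $n_*$, and $y,\chi\in V$, with the following properties.
\begin{itemize}
\item[(A1)] $\|Pv\|_+\lesssim\|v\|_+$ for all $v$.
\item[(A2)] For all integers $n,\ell\ge1$ there is a subspace of codimension at most $C_0\lfloor(n-1)/\ell\rfloor$ on which
\[
\|v\|_b\lesssim\ell\|v\|_a+n^{1/2}2^{-\gamma n}\|v\|_+ .
\]
\item[(A3)] For all $v$ and all $n\ge1$,
\[
|a(v,\chi)|\lesssim2^{-\gamma n_*}\|v\|_+,\qquad|b(v,\chi)|\lesssim n^{1/2}\|v\|_b+2^{-\gamma n}\|v\|_+ .
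\]
\item[(A4)] $\|y\|_+\lesssim1$ and $|b(y,\chi)|\gtrsim1$.
\end{itemize}
The almost conserved functional is $b(\cdot,\chi)$. For a polynomial $q$, let $|q|_1$ be the sum of the absolute values of its coefficients.

\begin{theorem}\label{t:abslow}
There are $c,C>0$, depending only on $\gamma$ and the constants in (A1)--(A4), with the following property. If $1\le m\le cn_*$, $\deg q\le m$ and $v=q(P)y$, then
\[
|q(0)|\le Cm^{3/2}\|v\|_a,\qquad\|v\|_a\le Cm^2\|Pv\|_a,\qquad|q|_1+\|v\|_+\le C^m\|v\|_a .
\]
\end{theorem}

\begin{proof}
Choose $B\ge1$ with $\|P^iy\|_+\le B^{i+1}$ for all $i\ge0$. Let $n_0\le n\le n_*$, $J=\lfloor c_1n\rfloor$ and $\epsilon=2^{-\gamma n}$. The constant $c_1\le1$ will be small and $n_0$ will be large. In particular, we require $(6B)^{J+1}\le\epsilon^{-1/8}$.

Let $\deg q\le J$, and write $q(t)=q(0)+t\tilde q(t)$. Then
\[
b(q(P)y,\chi)=q(0)\,b(y,\chi)+a(\tilde q(P)y,\chi).
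\]
By (A3) and (A4),
\begin{equation}\label{e:cons}
|q(0)|\lesssim n^{1/2}\|q(P)y\|_b+\epsilon B^{J+1}|q|_1 .
\end{equation}
To use this we have to control the coefficients of $q$.

Let $Y_j=\{q(P)y:\deg q<j\}$, and let $q_j$ be a monic polynomial of degree $j$ such that $q_j(P)y$ is $b$-orthogonal to $Y_j$. We claim that
\begin{equation}\label{e:claim}
\|q_j(P)y\|_b\ge\epsilon^{1/8},\qquad0\le j\le J .
\end{equation}
Assume this for all indices below $j$, where $0\le j\le J+1$. Then $\dim Y_j=j$. For $i\le j$ the zeros of $q_i$ are the Ritz values of $P$ on $Y_i$ in the inner product $b$. They lie in $(0,5]$, so $|q_i|_1\le6^i$. If $\deg q<j$ and $v=q(P)y$, the coefficients of $q$ in the basis $q_0,\dots,q_{j-1}$ are at most $\epsilon^{-1/8}\|v\|_b$ in modulus. Therefore
\begin{equation}\label{e:loc}
\|v\|_+\le B^j|q|_1\le\epsilon^{-1/4}\|v\|_b .
\end{equation}
For $v\in Y_j$ the last term in (A2) can thus be absorbed, if $n_0$ is large.

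Now let $j\le J$, and let $t_1\le\dots\le t_j$ be the zeros of $q_j$. For $1\le i\le j$ take $\ell=\lceil C_0n/i\rceil$ in (A2). The codimension is less than $i$. The Courant--Fischer theorem for $\|v\|_a^2/\|v\|_b^2$ on $Y_j$ gives $t_i\gtrsim(i/n)^2$. Hence, with $c_2>0$ independent of $c_1$,
\[
|q_j(0)|=t_1\cdots t_j\ge(c_2j/n)^{2j}\ge\epsilon^{1/16}.
\]
The last step holds for small $c_1$, since $x\log x\to0$ as $x\to0$. For $j=0$ the product is $1$. Apply (\ref{e:cons}) to $q_j$. Its last term is at most $\epsilon^{7/8}$, so $\|q_j(P)y\|_b\gtrsim n^{-1/2}\epsilon^{1/16}$ for large $n_0$. Increasing $n_0$ gives (\ref{e:claim}) for the index $j$, and the induction is complete.

Thus (\ref{e:loc}) holds with $j=J+1$. Then (A2) with $\ell=n$, where the codimension is zero, and (\ref{e:cons}) give
\[
\|v\|_b\lesssim n\|v\|_a,\qquad|q(0)|\lesssim n^{1/2}\|v\|_b\qquad\mbox{for }v=q(P)y,\ \deg q\le J .
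\]
Take $n=\max\{n_0,\lceil(m+1)/c_1\rceil\}$. Then $n\lesssim m$, $J\ge m+1$, and $n\le n_*$ if $c$ is small. The first and the third assertion follow. The second follows from
\[
\|v\|_a^2=b(Pv,v)\le\|Pv\|_b\|v\|_b\lesssim n^2\|Pv\|_a\|v\|_a .\qedhere
\]
\end{proof}

\section{Technical tools}\label{s:tools}

In the lemmas and propositions of this section, $h\le h_1$ and $\eta\le\eta_0$, where $h_1$ and $\eta_0$ are small constants. The load is measured by
\[
\cN=\|P_0u\|_a+H\|\rho^{-1/2}f\| .
\]
Let $\Phi_z$ be the coarse hat function at $z$, linear on triangles and bilinear on parallelograms. For $v\in V_h$ put $\tilde v=I_h\sum_zv(z)\Phi_z$. This function agrees with $I_Hv$ on all edges. Minimality of the energy and the Friedrichs inequality give, for $w\in V_0$ and any constant $t$,
\begin{equation}\label{e:coarse}
|w|_{H^1(\Omega_k)}^2+H^{-2}\|w-t\|_{L^2(\Omega_k)}^2\lesssim\sum_{z\ {\rm vertex\ of}\ \Omega_k}|w(z)-t|^2 .
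\end{equation}

\subsection{A Sobolev like inequality without a logarithm}

Let $e$ be a side of $\Omega_k$ and $z$ an endpoint of $e$. For $j\ge0$, let $e_j$ be the part of $e$ at distance between $2^{-j-1}|e|$ and $2^{-j}|e|$ from $z$. For $v\in V_h$ define
\[
\mu_j=\mu_j^{e,z}(v)=\frac1{|e_j|}\int_{e_j}v\,ds-v(z).
\]
These numbers tend to zero geometrically, and they vanish if $e\subset\partial\Omega$. We have
\[
|\mu_{j+1}-\mu_j|^2\lesssim\int_{e_j}\int_{e_{j+1}}\frac{|v(s)-v(t)|^2}{|s-t|^2}\,ds\,dt .
\]
With $\bar v_k$ the mean over $\Omega_k$, the trace and Poincar\'e inequalities therefore give
\begin{equation}\label{e:mu}
\sum_j|\mu_{j+1}-\mu_j|^2+|\mu_0+v(z)-\bar v_k|^2\lesssim|v|_{H^1(\Omega_k)}^2 .
\end{equation}
Whenever a term carries the weight $\lambda_e$, we apply such estimates in the subdomain next to $e$ with the larger $\lambda_k$.

\begin{lemma}\label{l:b}
For $v\in V_h$,
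\[
\|v\|_b^2\simeq\|v\|_a^2+\sum_{e,z}\lambda_e\sum_{j\ge0}\mu_j^{e,z}(v)^2 .
\]
\end{lemma}

\begin{proof}
Let $w=v-I_Hv$. The energy of a discrete harmonic edge function is equivalent to its weighted $H^{1/2}_{00}$ norm, cf.\ \cite[Chapter~4]{TW}. That is,
\[
\|v_e\|_a^2\simeq\lambda_e\Big(|w|_{H^{1/2}(e)}^2+\sum_z\int_e\frac{w^2}{|s-z|}\,ds\Big).
\]
The integral is equivalent to the sum over $j$ of the means of $w^2$ on $e_j$. Such a mean equals $\mu_j(w)^2$ plus a variance, and the variance is at most $|w|_{H^{1/2}(e_j)}^2$. So the integral may be replaced by $\sum_j\mu_j(w)^2$. Also $|\mu_j(v)-\mu_j(w)|\lesssim2^{-j}|I_Hv|_{H^{1/2}(e)}$, since $I_Hv$ is linear on $e$. The trace theorem, (\ref{e:ab}) and $\sum_k\|v_k\|_a^2\le\|v\|_a^2$ now give the assertion with $\|I_Hv\|_a^2$ added on the right. That term can be dropped, because (\ref{e:coarse}) with $t=\bar v_k$ and (\ref{e:mu}) give
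\begin{equation}\label{e:mu0}
\|I_Hv\|_a^2+H^{-2}\|\rho^{1/2}(v-I_Hv)\|^2\lesssim\|v\|_a^2+\sum_{e,z}\lambda_e\mu_0^{e,z}(v)^2 .
\end{equation}
\end{proof}

\begin{lemma}\label{l:sob}
For $v\in V_h$,
\[
\|I_Hv\|_a^2+H^{-2}\|\rho^{1/2}(v-I_Hv)\|^2\lesssim\|v\|_a\|v\|_b .
\]
\end{lemma}

\begin{proof}
We have
\[
\mu_0^2=\sum_j(\mu_j^2-\mu_{j+1}^2)\le2\Big(\sum_j\mu_j^2\Big)^{1/2}\Big(\sum_j|\mu_{j+1}-\mu_j|^2\Big)^{1/2}.
\]
Insert this in (\ref{e:mu0}), and use the Cauchy--Schwarz inequality, Lemma~\ref{l:b} and (\ref{e:mu}).
\end{proof}

\subsection{Weighted estimates}

Let $d(x)$ be the distance from $x$ to the set of vertices, and $\sigma=(d+h)/H\lesssim1$. Choose $c_0>0$ so that the discs $B(z,2c_0H)$ are disjoint and meet only the subdomains at $z$, each in a sector. Outside the discs $B(z,c_0H)$ we have $\sigma\simeq1$. For $0<\gamma\le1/4$ define
\[
\|v\|_{\pm,D}^2=\int_D\rho\,\sigma^{\mp2\gamma}|\nabla v|^2dx ,
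\]
and omit $D$ if $D=\Omega$. Then $|a(v,w)|\lesssim\|v\|_+\|w\|_-$ and $\|v\|_a\lesssim\|v\|_+$. Since the gradient of $v\in V_h$ is constant on each triangle,
\begin{equation}\label{e:dsig}
\int_{\Omega_k}(d/H)^{-2\gamma}|\nabla v|^2\lesssim\int_{\Omega_k}\sigma^{-2\gamma}|\nabla v|^2 .
\end{equation}

For a function $\theta$ and $w\in V_h$, subtracting a constant from $\theta$ and using an inverse inequality gives, pointwise on each triangle $\tau$,
\begin{equation}\label{e:prod}
|\nabla I_h(\theta w)-\theta\nabla w|\lesssim(\sup_\tau\theta-\inf_\tau\theta)\,(|\nabla w|+h^{-1}|w|).
\end{equation}
In each of the two subdomains $\Omega_k$ next to an edge $e$, put
\[
\theta_e(x)=\frac{\dist(x,\partial\Omega_k\setminus e)}{\dist(x,\partial\Omega_k\setminus e)+\dist(x,e)} .
\]
Put $\theta_e=0$ at the endpoints of $e$ and outside $\Omega_e$. Then $0\le\theta_e\le1$ and $|\nabla\theta_e|\lesssim1/d$, so
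\begin{equation}\label{e:theta}
|\nabla I_h(\theta_ew)|\lesssim|\nabla w|+|w|/(d+h).
\end{equation}
The function $I_h(\theta_e(\psi-I_H\psi))$ has the same values as $\psi_e$ on all edges. As $v_e$ is discrete harmonic,
\begin{equation}\label{e:bform}
b(v,\psi)=a(I_Hv,I_H\psi)+\sum_ka(v_k,\psi)+\sum_ea\big(v_e,I_h(\theta_e(\psi-I_H\psi))\big).
\end{equation}
The same formula holds with $\tilde\psi$ in place of $I_H\psi$.

\begin{lemma}[Hardy inequalities]\label{l:hardy}
Let $w\in V_h$. Consider the inequality
\begin{equation}\label{e:hardy}
\int_{\Omega_k}\sigma^{-2\gamma}\frac{w^2}{(d+h)^2}\le C\int_{\Omega_k}\sigma^{-2\gamma}|\nabla w|^2 .
\end{equation}
\begin{itemize}
\item[(a)] If $w$ vanishes on all sides of $\Omega_k$ but one, it holds with $C$ independent of $\gamma$.
\item[(b)] If $w$ vanishes at the vertices of $\Omega_k$, it holds with $C=C(\gamma)$. For every $w$ and every vertex $z$ of $\Omega_k$, the right hand side bounds $|w(z)-\bar w_k|^2$.
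\item[(c)] For every $w$,
$\int_{\Omega_k}\sigma^{2\gamma}w^2(d+h)^{-2}\le C(\gamma)\big(|w|_{H^1(\Omega_k)}^2+H^{-2}\|w\|_{L^2(\Omega_k)}^2\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) In each sector apply the Friedrichs inequality on the circular arcs, on which the weights are constant. For the rest of $\Omega_k$ apply it on $\Omega_k$.

(b) On each ray from $z$, Hardy's inequality gives
\[
\int_0^{c_0H}r^{-1-2\gamma}|w-w(z)|^2dr\le\gamma^{-2}\int_0^{c_0H}r^{1-2\gamma}|\partial_rw|^2dr .
\]
With (\ref{e:dsig}), this controls $w-w(z)$ in the sector. The Poincar\'e inequality on $\Omega_k$ then controls $|w(z)-\bar w_k|$ and $H^{-1}\|w-w(z)\|_{L^2(\Omega_k)}$.

(c) Scale to $H=1$. The weight is at most $d^{2\gamma-2}$, which is in $L^s$ for some $s>1$. Use H\"older's inequality and the Sobolev embedding.
\end{proof}

The next proof uses the standard weighted test function, cf.\ \cite[Chapter~8]{BSc}.

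\begin{lemma}\label{l:stab}
For every sufficiently small $\gamma>0$, with constants depending on $\gamma$,
\begin{gather}
\|I_Hv\|_{+,\Omega_k}+\|v_k\|_+\lesssim\|v\|_{+,\Omega_k},\qquad\|v_e\|_+\lesssim\|v\|_{+,\Omega_e},\label{e:comp}\\
\|Pv\|_+\lesssim\|v\|_+,\qquad\|Pu\|_+\lesssim\cN,\label{e:P+}
\end{gather}
for all $v\in V_h$.
\end{lemma}

\begin{proof}
Let $D$ be $\Omega_k$ or $\Omega_e$, and let $R_D$ be the $a$-orthogonal projection onto $V_h\cap H^1_0(D)$. For $w$ in this space put $w'=I_h(\sigma^{-2\gamma}w)$. By (\ref{e:prod}),
\[
|\nabla w'-\sigma^{-2\gamma}\nabla w|\le C\gamma\,\sigma^{-2\gamma}\big(|\nabla w|+|w|/(d+h)\big),
\]
with $C$ independent of $\gamma$. Lemma~\ref{l:hardy}(a) gives, for small $\gamma$,
\[
a(w,w')\ge\tfrac12\|w\|_+^2,\qquad\|w'\|_-+H^{-1}\|\rho^{1/2}w'\|\lesssim\|w\|_+ .
\]
For $w=R_Dv$ we have $a(w,w')=a(v,w')$, which equals $(f,w')$ if $v=u$. Hence
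\begin{equation}\label{e:RD}
\|R_Dv\|_+\lesssim\|v\|_{+,D},\qquad\|R_Du\|_+\lesssim H\|\rho^{-1/2}f\|_{L^2(D)} .
\end{equation}

If $w\in V_0$, then $w=\tilde w-P_k\tilde w$ on $\Omega_k$. By the trace theorem, $|\nabla\tilde w|\lesssim H^{-1}|w|_{H^1(\Omega_k)}$ there. Since $\int_{\Omega_k}\sigma^{-2\gamma}\lesssim H^2$ and $P_k=R_{\Omega_k}$, we obtain
\begin{equation}\label{e:V0}
\|w\|_{+,\Omega_k}^2\lesssim\lambda_k|w|_{H^1(\Omega_k)}^2,\qquad w\in V_0 .
\end{equation}
Now $P_e=R_{\Omega_e}-P_k-P_l$, so (\ref{e:RD}), (\ref{e:V0}) and the finite overlap give (\ref{e:P+}).

The bound for $I_Hv$ follows from (\ref{e:V0}), (\ref{e:coarse}) and Lemma~\ref{l:hardy}(b). Further, $v_k=P_kv$ and
\[
v_e=(I-P_k-P_l)I_h(\theta_e(v-I_Hv)).
\]
The remaining bounds follow from (\ref{e:RD}), (\ref{e:theta}) and Lemma~\ref{l:hardy}(b).
\end{proof}

We fix such a $\gamma$. It is decreased in Proposition~\ref{p:reg} and in Section~\ref{s:fixed}, where the constants may depend on the coefficient.

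\begin{proposition}\label{p:source}
We have $[Pu]\lesssim\cN$, and $[v]\lesssim\|v\|_+$ for all $v\in V_h$.
\end{proposition}

\begin{proof}
For the first bound, apply Lemma~\ref{l:sob} to
\[
b(Pu,\psi)=(f,\psi)=a(P_0u,I_H\psi)+(f,\psi-I_H\psi).
\]
For the second, (\ref{e:bform}), (\ref{e:comp}), (\ref{e:theta}) and Lemma~\ref{l:hardy}(c) give
\[
|b(v,\psi)|\lesssim\|v\|_+\big(\|\psi\|_a+\|I_H\psi\|_a+H^{-1}\|\rho^{1/2}(\psi-I_H\psi)\|\big).
\]
Apply Lemma~\ref{l:sob} and (\ref{e:ab}).
\end{proof}

The next proof combines the quasi-interpolation of \cite{DSW} with the hole filling argument of Widman \cite{Wid}.

\begin{proposition}\label{p:reg}
If the coefficient is quasi-monotone and $\gamma$ is small enough, then $\|u\|_+\lesssim\cN$. Here $\gamma$ and the constant depend on $C_Q$.
\end{proposition}

\begin{proof}
Let $z$ be a vertex, $2R\le c_0H$, and $G_R=\{x\in\Omega:R<|x-z|<2R\}$. The trace and Poincar\'e inequalities, applied along the chains of Section~\ref{s:diff}, give
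\begin{equation}\label{e:wp}
\int_{G_R}\rho\,|u-t_{z,R}|^2\lesssim R^2\int_{G_R}\rho\,|\nabla u|^2 .
\end{equation}
For a crosspoint, $t_{z,R}$ is the mean of $u$ over the part of $G_R$ in the final subdomain of the chains. For $z\in\partial\Omega$ it is zero.

Let $w\in V_0$ have the vertex values $t_{z,R}$ with $R=c_0H/2$. By (\ref{e:wp}), the Poincar\'e inequality and (\ref{e:coarse}), we have $\|w\|_a+H^{-1}\|\rho^{1/2}(u-w)\|\lesssim\|u\|_a$. Since $\|u\|_a^2=a(P_0u,w)+(f,u-w)$, it follows that $\|u\|_a\lesssim\cN$.

Let $E(R)$ be the energy of $u$ in $\Omega\cap B(z,R)$, and let $F_z$ be the $L^2$ norm of $\rho^{-1/2}f$ on $\Omega\cap B(z,c_0H)$. For $R\ge3h$ take a radial cutoff $\theta$ which equals one for $|x-z|\le4R/3$ and zero for $|x-z|\ge5R/3$, with $|\nabla\theta|\lesssim1/R$. The function $v=I_h(\theta(u-t_{z,R}))$ lies in $V_h$, has the gradient of $u$ in $B(z,R)$, and vanishes outside $B(z,2R)$. By (\ref{e:prod}) and (\ref{e:wp}), its energy in $G_R$ is $\lesssim E(2R)-E(R)$. The Friedrichs inequality in each sector gives $\|\rho^{1/2}v\|\lesssim RE(2R)^{1/2}$. So $a(u,v)=(f,v)$ yields
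\[
E(R)\le C\big(E(2R)-E(R)\big)+CRF_zE(2R)^{1/2}.
\]
By Young's inequality, $E(R)\le\vartheta E(2R)+C'R^2F_z^2$ with $\vartheta=(C+\frac12)/(C+1)\in[\frac12,1)$. Iteration gives
\[
E(2^{-j}c_0H)\lesssim\vartheta^j\big(E(c_0H)+H^2F_z^2\big)\qquad\mbox{as long as }2^{-j}c_0H\ge3h .
\]
Choose $\gamma$ with $4^\gamma\vartheta<1$. Multiply by $4^{\gamma j}$, and sum over $j$ and $z$. This gives $\|u\|_+^2\lesssim\|u\|_a^2+H^2\|\rho^{-1/2}f\|^2\lesssim\cN^2$.
\end{proof}

\subsection{The finite volume perturbation and the upper bounds}

\begin{proposition}\label{p:pert}
We have $\|M-P\|_a\lesssim\eta$, and
\[
\|u\|_a\lesssim L^{1/2}\cN,\qquad\|u_h-u\|_a+\|g-Pu\|_a\lesssim\eta^{1/2}\cN,\qquad\cN\lesssim\|g\|_a+\osc(f).
\]
\end{proposition}

\begin{proof}
By (\ref{e:E}), $T_i=P_i(I+Z)$ with one operator $Z$ of norm $\|Z\|_a\lesssim h\lesssim\eta$. This proves the first bound for $T$. For $w\in V_i$,
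\[
a(S_iv-T_iv,w)=a(S_iv,w)-a_h(S_iv,w).
\]
So $\|S_iv-T_iv\|_a\lesssim h\|T_iv\|_a$ for small $h$. Hence $\|(S-T)v\|_a\lesssim h\|Tv\|_b\lesssim h\|v\|_a$, where we used $\|Pw\|_b^2=a(w,Pw)\le5\|w\|_a^2$.

By Proposition~\ref{p:source} and (\ref{e:ab}), $\|u\|_a^2=b(Pu,u)\lesssim\cN L^{1/2}\|u\|_a$. Next,
\begin{align*}
a_h(u_h-u,v)&=(f,I_h^*v-v)+a(u,v)-a_h(u,v)\\
&\lesssim h\big(\|\rho^{-1/2}f\|+\|u\|_a\big)\|v\|_a\lesssim\eta L^{1/2}\cN\|v\|_a .
\end{align*}
As $a_h$ is coercive for small $h$, and $\eta L^{1/2}\lesssim\eta^{1/2}$, the bound for $u_h-u$ follows. So does the bound for $g-Pu=M(u_h-u)+(M-P)u$.

For the last bound, let $\beta\in V_k$ interpolate $\dist(\cdot,\partial\Omega_k)/H$ in $\Omega_k$. Then $0\le\beta\le1$, $|\nabla\beta|\lesssim1/H$ and $\int\beta\gtrsim H^2$. From $(f,\beta)=a(P_ku,\beta)$ we get
\[
H^2|\bar f_k|\lesssim\lambda_k^{1/2}\|P_ku\|_a+H\|f-\bar f_k\|_{L^2(\Omega_k)} .
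\]
By orthogonality, $\sum_k\|P_ku\|_a^2\le\|Pu\|_a^2$. Thus $H\|\rho^{-1/2}f\|\lesssim\|Pu\|_a+\osc(f)$. By (\ref{e:RD}), $\|Pu-P_0u\|_a\lesssim H\|\rho^{-1/2}f\|$. Altogether,
\[
\cN\lesssim\|Pu\|_a+\osc(f)\lesssim\|g\|_a+\osc(f)+\eta^{1/2}\cN ,
\]
and the last term is absorbed if $\eta_0$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:up}]
If $\eta>\eta_0$ or $m>\eta^{-1/8}$, then $L\lesssim1+\log m$, and (\ref{e:old}) gives $\|r_m\|_a\lesssim m^{-4}\|r_0\|_a$.

Otherwise $m^4\eta\le\eta^{1/2}\le m^{-4}$, and $\|M-P\|_a\le1/(2m^2)$ since $\eta_0$ is small. Theorem~\ref{t:absup} and Proposition~\ref{p:pert} give
\[
\|r_m\|_a\le\|p_m(M)g\|_a\le\|p_m(P)Pu\|_a+Cm^{-4}\cN .
\]
Taking $y=Pu$ in Theorem~\ref{t:absup}, we bound the first term by $Cm^{-3/2}\cN$, cf.\ Proposition~\ref{p:source}. In the quasi-monotone case we take $y=u$. Then $[u]\lesssim\|u\|_+\lesssim\cN$, and the bound is $Cm^{-7/2}\cN$. Finally, $\cN\lesssim\|r_0\|_a+\osc(f)$.
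\end{proof}

\subsection{The assumptions for the lower bounds}

\begin{proposition}\label{p:ass}
Let the coarse mesh be fixed, and let $\rho\lesssim1$. Suppose that $\chi\in V_h$ satisfies
\begin{equation}\label{e:chi}
|\chi|+(d+h)|\nabla\chi|\lesssim1,\qquad\|\chi\|_-\lesssim\eta^{\gamma/2}.
\end{equation}
Then (A1)--(A3) hold with $n_*=\lfloor\frac12\log_2(1/\eta)\rfloor$. The constants may depend on the coarse mesh, but not on $h$ or $\min\rho$.
\end{proposition}

\begin{proof}
(A1) is in (\ref{e:P+}). For (A2), the trace and Poincar\'e inequalities bound $|\mu_{j+1}-\mu_j|$ by a multiple of the $H^1$ seminorm of $v$ on $\Omega_k\cap B(z,2^{-j}|e|)$. Using (\ref{e:dsig}) and summing a geometric series, we get
\begin{equation}\label{e:tail}
\lambda_e^{1/2}|\mu_j^{e,z}(v)|\lesssim2^{-\gamma j}\|v\|_{+,\Omega_e}.
\end{equation}
Let $C_0$ be the number of pairs $(e,z)$. Impose $\mu_j^{e,z}(v)=0$ for all these pairs and all positive multiples $j$ of $\ell$ below $n$. Then, for $j<n$,
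\[
|\mu_j|\le|\mu_n|+\sum_{i=j}^{j+\ell-1}|\mu_{i+1}-\mu_i| .
\]
Hence $\sum_{j<n}\mu_j^2\le2n\mu_n^2+2\ell^2\sum_i|\mu_{i+1}-\mu_i|^2$. Now (A2) follows from Lemma~\ref{l:b}, (\ref{e:mu}) and (\ref{e:tail}).

The first part of (A3) follows from (\ref{e:chi}). For the second, use (\ref{e:bform}) with $\psi=\chi$ and with $\tilde\chi$ in place of $I_H\chi$. By (\ref{e:chi}) and (\ref{e:theta}), the second argument of every term has a gradient $\lesssim1/(d+h)$. We have
\[
\int_{\sigma>2^{-n}}(d+h)^{-2}\lesssim n,\qquad\int_{\sigma\le2^{-n}}\sigma^{2\gamma}(d+h)^{-2}\lesssim2^{-2\gamma n}.
\]
So the term containing $v_i$ is $\lesssim n^{1/2}\|v_i\|_a+2^{-\gamma n}\|v_i\|_+$. Sum over $i$ and use (\ref{e:comp}).
\end{proof}

\section{The test problems}\label{s:ex}

It remains to find $y$ and $\chi$ which satisfy (A4) and (\ref{e:chi}). In this section constants may depend on the coarse mesh, except where we let $H\to0$. The condition $1\le m\le c\log(H/h)$ makes $\eta$ and $h$ as small as we wish when $c$ is small.

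\subsection{A fixed coefficient}\label{s:fixed}

Here the constants also depend on $A$ and $f$. We take $y=u$ and $\chi=\phi_z$, the fine nodal basis function at a crosspoint $z$. It satisfies (\ref{e:chi}), since $\|\phi_z\|_-\lesssim\eta^\gamma$. By Proposition~\ref{p:reg}, $\|u\|_+\lesssim1$. We compute the limit of $b(u,\phi_z)$.

By the theorem of Meyers, in the form given in \cite{Gro}, there is a $p>2$ such that $-\nabla\cdot A\nabla$ is an isomorphism from $W^{1,p}_0(\Omega)$ onto $W^{-1,p}(\Omega)$. We take $\gamma<1-2/p$. For $W\in W_0^{1,p}(\Omega)$, let $W^0$ and $W^e$ be the following functions in $H^1_0(\Omega)$, both $A$-harmonic in each subdomain. The function $W^0$ is linear on each edge and has the vertex values of $W$. The function $W^e$ equals $W-W^0$ on $e$ and vanishes on the other edges. Put
\begin{equation}\label{e:Q}
Q_z(W)=a(W^0,\Phi_z)-\sum_{e\ni z}\int_{\Omega_e}A\nabla W^e\cdot\nabla(\theta_e\Phi_z)\,dx ,
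\end{equation}
where the sum is over the edges ending at $z$.

\begin{lemma}\label{l:lim}
$Q_z$ is a well defined bounded functional on $W^{1,p}_0(\Omega)$. If $w_h\in V_h$ converges to $W\in W^{1,p}_0(\Omega)$ in $H^1$ as $h\to0$, and $\|w_h\|_+$ is bounded, then $b(w_h,\phi_z)\to Q_z(W)$.
\end{lemma}

\begin{proof}
By (\ref{e:tail}), a vertex value of $w_h$ differs from the mean over $e_j$ by $O(2^{-\gamma j})$, uniformly in $h$. The means converge and $W$ is continuous, so the vertex values converge to those of $W$.

By (\ref{e:comp}), $I_Hw_h$ and $(w_h)_e$ are bounded in $\|\cdot\|_+$, and hence in $H^1$. Every weak limit is $A$-harmonic in the subdomains and has the traces prescribed above. Thus $W^e$ exists, and $I_Hw_h\rightharpoonup W^0$ and $(w_h)_e\rightharpoonup W^e$ in $H^1$. By H\"older's inequality, $w_h=I_hW$ is an admissible choice. With it, (\ref{e:comp}) and lower semicontinuity give
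\begin{equation}\label{e:We}
\int_{\Omega_e}(d/H)^{-2\gamma}|\nabla W^e|^2\lesssim H^{2-4/p}\|\nabla W\|_{L^p(\Omega_e)}^2 ,
\end{equation}
with a constant independent of $H$. Since $|\nabla(\theta_e\Phi_z)|\lesssim1/d$, the functional $Q_z$ is well defined and bounded.

Formula (\ref{e:bform}), with $\tilde\phi_z=I_h\Phi_z$, reads
\[
b(w_h,\phi_z)=a(I_Hw_h,I_h\Phi_z)+\sum_ka((w_h)_k,\phi_z)-\sum_{e\ni z}a\big((w_h)_e,I_h(\theta_e\Phi_z)\big).
\]
The first term tends to $a(W^0,\Phi_z)$, and the second is $O(\eta^\gamma)$. In the third, the set $\{d<t\}$ contributes $O((t+h)^\gamma)$, and it contributes $O(t^\gamma)$ to (\ref{e:Q}). Away from the vertices $\theta_e\Phi_z$ is Lipschitz, so its interpolants converge strongly in $H^1$ there. Let $h\to0$ and then $t\to0$.
\end{proof}

\begin{proof}[Proof of the first part of Theorem~\ref{t:low}]
Let $F$ be the set of $f\in L^2(\Omega)$ for which $Q_z(U)=0$ at all crosspoints. It is a closed subspace. The solutions $U$ with loads in $L^2$ are dense in $W^{1,p}_0(\Omega)$, and $Q_z(\Phi_z)=\|\Phi_z^0\|_a^2>0$. So $F$ is proper.

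Let $f\notin F$, and choose $z$ with $Q_z(U)\neq0$. Lemma~\ref{l:lim} with $w_h=u$ gives (A4) for small $h$. By Proposition~\ref{p:ass}, Theorem~\ref{t:abslow} applies. For $\deg q\le m$ and $q(0)=1$ it gives
\[
\|q(P)u\|_a\gtrsim m^{-3/2},\qquad\|Pq(P)u\|_a\gtrsim m^{-7/2}.
\]
By Proposition~\ref{p:pert}, $\|M^iu_h-P^iu\|_a\le C^{i+1}\eta^{1/2}$. Using Theorem~\ref{t:abslow} again,
\begin{multline*}
\|q(M)u_h-q(P)u\|_a+\|Mq(M)u_h-Pq(P)u\|_a\\
\le C_1^m\eta^{1/2}|q|_1\le C_2^m\eta^{1/2}\|Pq(P)u\|_a .
\end{multline*}
For $1\le m\le c\log(1/\eta)$ with $c$ small, $C_2^m\eta^{1/2}\le1/10$. As $\|P\|_a\le5$, both lower bounds carry over to $q(M)u_h$ and $Mq(M)u_h$. These are exactly the errors and the residuals of the elements of $\mathcal K_m$.

In particular $\|r_0\|_a\simeq\|u_h\|_a\simeq1$. The upper bound for the residual is Theorem~\ref{t:up}. For the error, the proof of that theorem gives $\|p_m(M)u_h\|_a\le\|p_m(P)u\|_a+Cm^{-4}\lesssim m^{-3/2}$.
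\end{proof}

\subsection{Smooth coefficients on the unit square}

\begin{proof}[Proof of the second part of Theorem~\ref{t:low}]
First consider (\ref{e:Q}) for $A=I$ on the four unit squares around $z=0$, and call this functional $\widehat Q$. It depends only on the values of $W$ on these squares, and $\Phi_z=(1-|x|)(1-|y|)$.

For $W\in\{1,x,y,xy\}$ we have $W^0=W$ and $W^e=0$. As $W$ is harmonic, $\widehat Q(W)=0$.

For $W=-x^2/2$ we have $W^0=-|x|/2$, so that $a(W^0,\Phi_z)=1$. The functions $W^e$ vanish for the two vertical edges at $z$. On the two horizontal edges $W-W^0=s(1-s)/2$ with $s=|x|$, and so
\[
W^e=\sum_{j\ {\rm odd}}\frac4{(\pi j)^3}\,\sin(j\pi s)\,\frac{\sinh(j\pi(1-|y|))}{\sinh(j\pi)} .
\]
Its gradient is bounded, so Green's formula applies in each square. Since $\int_0^1(1-s)\sin(j\pi s)\,ds=1/(j\pi)$, each of the four squares contributes $\sum_{j\ {\rm odd}}4\coth(j\pi)/(\pi j)^3$. Therefore $\widehat Q(W)=1-\kappa$, where
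\[
\kappa=\frac{16}{\pi^3}\sum_{j\ {\rm odd}}\frac{\coth(j\pi)}{j^3}<0.517\cdot1.004\cdot1.052<0.55 .
\]
By symmetry, $\widehat Q(W)=-(1-\kappa)\Delta W$ for every polynomial $W$ of degree at most two.

The solution $U$ is smooth inside $\Omega$ and has an interior maximum point $x_*$. There $\nabla U(x_*)=0$, so $-\alpha(x_*)\Delta U(x_*)=f(x_*)$. Let $\delta$ be the side of the subdomains and $z$ a crosspoint nearest to $x_*$. Then $\nabla U(z)=O(\delta)$. Put
\[
U_\delta=\delta^{-2}\big(U(z+\delta\,\cdot)-U(z)\big).
\]
Every sequence $\delta\to0$ has a subsequence along which $U_\delta$ converges in $C^1([-1,1]^2)$ to a quadratic polynomial $W$ with $\Delta W=\Delta U(x_*)$. The rescaled coefficients converge uniformly to $\alpha(x_*)$.

By scaling, $\delta^{-2}Q_z(U)$ is the functional (\ref{e:Q}) on the four unit squares, with the rescaled coefficient, applied to $U_\delta$. The functions $U_\delta^0$ and $U^e_\delta$ are bounded in $H^1$, and by (\ref{e:We}) the latter are also bounded in the weighted norm. Their weak limits are harmonic in each square and have the traces of $W^0$ and $W^e$, so they equal these functions. The set $\{d<t\}$ again contributes $O(t^\gamma)$, uniformly in $\delta$. Hence we can pass to the limit, and
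\[
\delta^{-2}Q_z(U)\to\alpha(x_*)\widehat Q(W)=(1-\kappa)f(x_*)>0 .
\]
The limit does not depend on the subsequence. So $f\notin F$ for all small $\delta$.
\end{proof}

\subsection{The checkerboard}

\begin{proof}[Proof of Theorem~\ref{t:check}]
Both $A$ and $f$ are constant on each triangle $\tau$, and $\int_\tau I_h^*v=\int_\tau v$. So $M=P$, $u_h=u$ and $g=Pu$. Since $\osc(f)=0$, the upper bound is Theorem~\ref{t:up}.

For the lower bounds we take $y=g$. Every edge is a side of a black square, and every crosspoint is joined to $\partial\Omega$ by a line of edges. Hence $\max_z|w(z)|\lesssim\|w\|_a$ for $w\in V_0$, uniformly in $K$. By (\ref{e:coarse}), $|(f,w)|\lesssim\|w\|_a$. Thus $\|P_0u\|_a\lesssim1$ and $\cN\lesssim1$. From (\ref{e:P+}) and Proposition~\ref{p:pert},
\[
\|g\|_a\lesssim\|g\|_+\lesssim1,\qquad\|u\|_a\lesssim L^{1/2}.
\]

Choose a black square $\Omega_*$ which does not touch $\partial\Omega$. Let $\theta=1$ in $\Omega_*$. For each side $e$ of $\Omega_*$, let $\theta=\theta_e$ on $e$ and in the white square next to $e$. Let $\theta=0$ elsewhere. Put
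\[
\chi=I_h(\theta\zeta),\qquad\zeta=\min\Big\{1,\frac{2\log(1+d/h)}{\log(1/\eta)}\Big\}.
\]
The function $\zeta$ vanishes at the vertices and equals one where $\sigma\ge\eta^{1/2}$. In $\Omega_*$ we have $\chi=I_h\zeta$. There $|\nabla\chi|\lesssim L^{-1}(d+h)^{-1}$, and $\nabla\chi=0$ unless $\sigma\lesssim\eta^{1/2}$. In the four white neighbors $|\nabla\chi|\lesssim(d+h)^{-1}$, and $\chi=0$ in all other squares. Since $1/K\le\eta$,
\[
\|\chi\|_a^2\lesssim\frac1L+\frac LK\lesssim\frac1L,\qquad\|\chi\|_-^2\lesssim\eta^\gamma+\frac1K\lesssim\eta^\gamma .
\]
So (\ref{e:chi}) holds. Moreover,
\[
b(g,\chi)=a(u,\chi)=(f,\chi)\ge\int_{\Omega_*}\chi\gtrsim1 ,
\]
which completes (A4). Theorem~\ref{t:abslow}, applied to $r_m=q(P)g$ with $q(0)=1$, gives $\|r_m\|_a\gtrsim m^{-3/2}\gtrsim m^{-3/2}\|r_0\|_a$.

Finally, let $v\in\mathcal K_m$. We may assume $\|v\|_a\le2\|u\|_a$, since otherwise $\|u-v\|_a\ge\|u\|_a$. By Theorem~\ref{t:abslow},
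\[
|a(v,\chi)|\lesssim\|v\|_+\|\chi\|_-\lesssim C^mL^{1/2}\eta^{\gamma/2}.
\]
Thus $|a(v,\chi)|\le\frac12a(u,\chi)$ if $1\le m\le c\log(1/\eta)$ and $c$ is small. Therefore
\[
\|u-v\|_a\ge\frac{a(u-v,\chi)}{\|\chi\|_a}\gtrsim L^{1/2}\gtrsim\|u\|_a .\qedhere
\]
\end{proof}

\end{document}
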